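\documentclass{llncs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{amsmath}
\usepackage{amssymb}
\DeclareMathOperator{\per}{per}

\title{The Chance of a First Choice: Tight Bounds for Manipulating a Uniformly Random Rank-Maximal Matching with Full Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study how often a manipulator can obtain his favourite post in the rank-maximal matching problem. There are $n$ applicants. One of them, $a_1$, sees the lists of the others, has to rank all posts, and wants a post $p$. The strategy `improve best' of Ghosal and Paluch gives him $p$ in at least one rank-maximal matching. We determine exactly how far this guarantee can be improved when the matching is drawn uniformly at random and the other applicants also rank all posts.

Let $d\le n-1$ be the number of applicants who get $p$ in some rank-maximal matching of the instance without $a_1$. We prove that $a_1$ can always get $p$ with probability at least $1/(d+1)\ge 1/n$. It suffices to run the lottery without himself and copy the list of the winner of $p$. The proof uses the Alexandrov--Fenchel inequality for permanents. For all $1\le d<n$ we give an instance in which no list does better. We also give an instance in which `improve best' can succeed with probability only $2^{-(n-2)}$, whereas the optimum is $1/2$. Finally, although a list achieving $1/(d+1)$ always exists, finding one is \#P-hard under Turing reductions, already for $d=2$. A list within a factor $1-\varepsilon$ of the optimum can be found in randomized polynomial time.
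\end{abstract}

\section{Introduction}

We study the chances of a single manipulator when posts are allocated by a lottery over rank-maximal matchings. Applicants rank posts, and ties are allowed. Matchings are compared by their number of rank one edges, then by their number of rank two edges, and so forth. The best ones are called \emph{rank-maximal}.

Ghosal and Paluch \cite{GP} introduced the following model. An applicant $a_1$ learns all other lists and then submits a \emph{full} list, that is, one that contains every post and skips no rank. Their strategy `min max' optimizes the worst post he may receive, but it cannot always secure his favourite post $p$. For this situation they propose the strategy `improve best': take a rank-maximal matching of the instance without $a_1$ and copy the list of the applicant who holds $p$. They prove that some rank-maximal matching then gives $p$ to $a_1$.

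There may be exponentially many rank-maximal matchings, so one of them need not be worth much. We ask what \emph{fraction} of them can be made to give $p$ to $a_1$. Equivalently, we let the central authority choose a rank-maximal matching uniformly at random and ask for the probability that $a_1$ gets $p$. Symmetry does not answer the question. A copy has the same chance as the applicant he copies, but his arrival may hand $p$ to a third applicant in almost every rank-maximal matching.

\medskip\noindent
\textbf{Our Contribution:} Let $n$ be the number of applicants, including $a_1$. Call an applicant a \emph{rival} if he holds $p$ in some rank-maximal matching of the instance without $a_1$, and let $d$ be the number of rivals.

In Section~\ref{sec:copy} we introduce the strategy `random copy', which applies `improve best' to a uniformly random rank-maximal matching. It obtains $p$ with probability at least $1/(d+1)\ge 1/n$ (Theorem~\ref{thm:main}). This holds with ties and for any number of posts. The copied list is full if the rivals' lists are full; without that assumption every full list may have chance zero. The theorem comes from one inequality. If $\pi_a$ is the probability that a rival $a$ wins $p$ in the absence of $a_1$, and $s_a$ is the probability that $a_1$ wins $p$ by copying $a$, then, outside a trivial case,
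\[
\sum_a \pi_a^2\,\frac{1-s_a}{s_a}\le 1 .
\]

Section~\ref{sec:examples} contains two examples, both with strict full lists and $n$ posts. The first shows that $1/(d+1)$ cannot be improved for any $1\le d<n$, whatever full list $a_1$ uses (Theorem~\ref{thm:tight}). So the best guarantee for $n$ applicants with full lists is exactly $1/n$. In the second, the best list has chance $1/2$, but `improve best', applied to an unfortunate matching, has chance $2^{-(n-2)}$ (Theorem~\ref{thm:bad}).

In Section~\ref{sec:hard} we prove that finding a fixed full list that meets the bound $1/(d+1)$ is \#P-hard under Turing reductions, even with strict full lists and two rivals (Theorem~\ref{thm:hard}). Section~\ref{sec:max} shows that an arbitrarily small loss removes the hardness. In every instance, the strategy `max chance' finds a full list within a factor $1-\varepsilon$ of the best one in randomized polynomial time (Theorem~\ref{thm:max}).

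\medskip\noindent
\textbf{Previous and related work.} Irving et al.~\cite{IKMMP} gave a combinatorial polynomial-time algorithm for rank-maximal matchings. The work closest to ours is \cite{GP}, and the idea of copying a list is taken from there. That paper distinguishes only between getting a post in some and in all rank-maximal matchings. We know of no earlier bound on the fraction that a manipulator can achieve.

Ghosal, Nasre and Nimbhorkar \cite{GNN} proved that counting rank-maximal matchings is \#P-complete, and derived an approximation scheme from that of Jerrum, Sinclair and Vigoda \cite{JSV} for perfect matchings. We use this scheme, and also their device of padding strict lists with dummy posts. Aziz, Brandt and Brill \cite{ABB} proved \#P-hardness for the probabilities of random serial dictatorship. These hardness results are about evaluating a number, whereas ours is about finding a list.

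Nasre \cite{Nasre} studied cheating in popular matchings. Featherstone \cite{Fea} and Troyan \cite{Troyan} examined incentives in mechanisms that optimize the distribution of ranks. Troyan's worst-case analysis uses the profile in which all lists coincide, which is the case $d=n-1$ of our first example. The Alexandrov--Fenchel inequality for permanents is best known from Egorychev's proof of the van der Waerden conjecture \cite{Ego,vL}.

\section{Background}

\subsection{Rank-Maximal Matchings}

Throughout, $G=(A\cup P,\mathcal E)$ is the instance \emph{without} $a_1$, so $|A|=n-1$, and $p\in P$ is the post that $a_1$ wants. A list assigns ranks $1,2,\dots$ to some of the posts and skips no rank. It is \emph{full} if it contains all posts and \emph{strict} if it has no ties. When we delete a post $x$ to obtain $G-x$, the remaining edges keep their ranks.

Let $e_j$ be the $j$-th unit vector of $\mathbb Z^{|P|}$. The \emph{signature} of a matching is the sum of $e_{rank(a,x)}$ over its edges $(a,x)$. We order vectors lexicographically by $\succ$, so that $e_1\succ e_2\succ\dots\succ 0$. This order is compatible with addition. A matching is rank-maximal if its signature is the largest possible. In particular, all rank-maximal matchings of an instance have the same size.

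We write $G_L$ for the instance obtained by adding $a_1$ with the list $L$, and $L(x)$ for the rank of $x$ in $L$.

\begin{definition}
The \emph{chance} $s(L)$ of a list $L$ is the fraction of rank-maximal matchings of $G_L$ that contain $(a_1,p)$. If $L$ is the list of $a\in A$, we write $G_a$ and $s_a$ for $G_L$ and $s(L)$.
\end{definition}

\begin{definition}
For $a\in A$, let $\pi_a$ be the fraction of rank-maximal matchings of $G$ that contain $(a,p)$. The set of \emph{rivals} is $R=\{a:\pi_a>0\}$, and $d=|R|$.
\end{definition}

In \cite[Section 4.2]{GNN} an instance is transformed, in polynomial time, into a bipartite graph whose perfect matchings map onto the rank-maximal matchings, each having the same known number of preimages. Together with \cite{JSV}, this gives the following.

\begin{lemma}[\cite{GNN,JSV}]\label{lem:sample}
Let a bipartite graph with ranks on its edges be given.
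\begin{enumerate}
\item A rank-maximal matching can be sampled within total variation distance $\varepsilon$ of the uniform distribution, in time polynomial in the input size and $\log(1/\varepsilon)$.
\item The number of rank-maximal matchings can be estimated within a factor $1\pm\varepsilon$, with failure probability at most $\eta$, in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\eta)$.
\end{enumerate}
\end{lemma}

\subsection{Permanents}

The permanent of a square matrix $C$ is $\per C=\sum_\phi\prod_i C_{i,\phi(i)}$, where $\phi$ ranges over all permutations. Computing it is \#P-hard for $0/1$ matrices \cite{Val}. We need the Alexandrov--Fenchel inequality in the form below. It is usually stated for positive entries and extends to nonnegative ones by continuity.

\begin{lemma}[\cite{Ego,vL}]\label{lem:AF}
Fix $k-2$ nonnegative rows of length $k$. Let $B(u,v)$ be the permanent of the matrix formed by these rows and two further rows $u$ and $v$. Then for every nonnegative $z$ and every real $v$,
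\[
B(z,v)^2\ge B(z,z)\,B(v,v).
\]
\end{lemma}

\section{Properties of a Contested Post and Strategy `random copy'}\label{sec:copy}

In this section the lists in $G$ may contain ties and need not be full. We first separate an easy case.

\begin{definition}
The post $p$ is \emph{contested} if every rank-maximal matching of $G$ covers it.
\end{definition}

This can be tested by comparing the best signatures of $G$ and $G-p$. If $p$ is contested, then $\sum_{a\in R}\pi_a=1$.

\begin{lemma}\label{lem:free}
If $p$ is not contested, then every strict full list that begins with $p$ has chance $1$.
\end{lemma}

\begin{proof}
Let $\sigma$ be the best signature in $G$. Adding $(a_1,p)$ to a rank-maximal matching of $G$ that avoids $p$ gives the signature $\sigma+e_1$. A matching without $(a_1,p)$ has signature at most $\sigma$, or at most $\sigma+e_j$ for some $j\ge2$. \qed
\end{proof}

\begin{lemma}\label{lem:covered}
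If $p$ is contested, then for every list $L$, every rank-maximal matching of $G_L$ covers $p$.
\end{lemma}

\begin{proof}
Suppose that a rank-maximal matching $M'$ of $G_L$ avoids $p$, and let $M$ be rank-maximal in $G$. The component of $p$ in $M\oplus M'$ is a path $Q$ that starts at $p$ with an edge of $M$. It enters each of its applicants by an edge of $M$, so it does not contain $a_1$. Hence $M\oplus Q$ is a matching of $G$ and $M'\oplus Q$ is a matching of $G_L$. Their signatures have the same sum as those of $M$ and $M'$, so both are rank-maximal. But $M\oplus Q$ avoids $p$, a contradiction. \qed
\end{proof}

The next lemma is the main step. It relates the lottery in $G$ to the lotteries in all the instances $G_a$ at once.

\begin{lemma}\label{lem:key}
If $p$ is contested, then $s_a>0$ for every rival $a$, and
\[
\sum_{a\in R}\pi_a^2\Bigl(\frac1{s_a}-1\Bigr)\le 1 .
\]
\end{lemma}

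\begin{proof}
We prove the inequality for a weighted count of matchings and then pass to a limit in which only the rank-maximal ones remain.

\emph{Weights.} For $\tau>1$, give an edge of rank $j$ the weight $\tau^{(n+1)^{|P|-j}}$, and give non-edges weight $0$. Denote the weight of a pair by $w(a,x)$ and put $w_a=w(a,p)$. Let $w(M)$ be the product of the weights in a matching $M$. Since $|M|\le n$, the exponent of $\tau$ in $w(M)$ is the signature of $M$ read as a numeral in base $n+1$. It is therefore largest exactly for the rank-maximal matchings.

\emph{Matrices.} Let $\ell=|P|-1$. Our matrices have one column for each post other than $p$, and $n-1$ dummy columns. For $a\in A$, let $u_a$ be the row with $w(a,x)$ in the column of each post $x$ and $1$ in each dummy column. Let $z$ be the row with $0$ in the columns of posts and $1$ in the dummy columns. The square matrix $W$ consists of the rows $u_a$, $a\in A$, and $\ell$ all-ones rows. Define
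\begin{align*}
Z&=\per W,\\
t_a&=\per(W\text{ with the row of $a$ replaced by }z),\\
Z_{ab}&=\per(W\text{ with the row of $b$ replaced by }u_a).
\end{align*}
In particular $Z_{aa}=Z$.

A matching $M$ of $G-p$ with $j$ edges accounts for exactly $c_j=(n-1)!\,\ell!/j!$ terms of $\per W$, each equal to $w(M)$. Indeed, the $n-1-j$ unmatched applicants choose distinct dummy columns, and the all-ones rows take the remaining $\ell$ columns. The same count applies to the other matrices, where $z$ acts as an applicant with no edges. All these permanents are positive because of the empty matching.

For a matching $M$ that covers $p$, put $\mu(M)=c_{|M|-1}w(M)$. Then:
\begin{itemize}
\item $w_at_a$ is the sum of $\mu$ over the matchings of $G$ that contain $(a,p)$;
\item $w_aZ$ is the sum of $\mu$ over the matchings of $G_a$ that contain $(a_1,p)$;
\item $w_bZ_{ab}$ is the sum of $\mu$ over the matchings of $G_a$ that contain $(b,p)$, for every $b\in A$, including $b=a$.
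\end{itemize}
For a rival $a$ we have $w_a>0$, and we set
\[
\pi_a(\tau)=\frac{w_at_a}{\sum_{b\in A}w_bt_b},\qquad
s_a(\tau)=\frac{w_aZ}{w_aZ+\sum_{b\in A}w_bZ_{ab}} .
\]
The rank-maximal matchings of $G$ all cover $p$ and have equal size, so they have equal values of $\mu$. By Lemma~\ref{lem:covered}, the same is true in $G_a$. Hence $\pi_a(\tau)\to\pi_a$ and $s_a(\tau)\to s_a$ as $\tau\to\infty$.

\emph{An inequality for two applicants.} We claim that for all $a,b\in A$,
\begin{equation}\label{eq:pair}
t_a^2Z_{ab}+t_b^2Z_{ba}\le 2t_at_bZ .
\end{equation}
For $a=b$ this is an equality. For $a\ne b$, fix all rows of $W$ except those of $a$ and $b$, and let $B$ be the symmetric bilinear form of Lemma~\ref{lem:AF}. We have $B(z,u_b)=t_a$ and $B(z,u_a)=t_b$. Thus $v=t_au_a-t_bu_b$ satisfies $B(z,v)=0$. Since $B(z,z)>0$, Lemma~\ref{lem:AF} gives
\[
0\ge B(v,v)=t_a^2Z_{ab}-2t_at_bZ+t_b^2Z_{ba},
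\]
which is (\ref{eq:pair}).

\emph{Summation.} Multiply (\ref{eq:pair}) by $w_aw_b/2$ and sum over all ordered pairs:
\[
\sum_{a\in A}w_at_a^2\sum_{b\in A}w_bZ_{ab}\le Z\Bigl(\sum_{b\in A}w_bt_b\Bigr)^2 .
\]
Drop the nonnegative terms with $a\notin R$ and divide by the right-hand side. The result is
\[
\sum_{a\in R}\pi_a(\tau)^2\Bigl(\frac1{s_a(\tau)}-1\Bigr)\le1 .
\]
Every term is nonnegative and $\pi_a(\tau)\to\pi_a>0$. So $1/s_a(\tau)$ stays bounded, and $s_a>0$. Letting $\tau\to\infty$ finishes the proof. \qed
\end{proof}

Lemma~\ref{lem:key} says that frequent winners are good applicants to copy. This suggests the following strategy.

\begin{algorithm}[h]
\caption{Strategy `random copy'}
\label{alg:copy}
\begin{algorithmic}[1]
\If{$p$ is not contested}
\State \Return a strict full list that begins with $p$
\EndIf
\State $M\gets$ a uniformly random rank-maximal matching of $G$
\State \Return the list of the applicant who holds $p$ in $M$
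\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
The list returned by Algorithm~\ref{alg:copy} has expected chance at least $1/(d+1)\ge1/n$. In particular, if all rivals have full lists, then some full list has chance at least $1/(d+1)$. With the sampler of Lemma~\ref{lem:sample}, the algorithm runs in time polynomial in the input size and $\log(1/\varepsilon)$, and the expected chance is at least $1/(d+1)-\varepsilon$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:free} we may assume that $p$ is contested. All sums below are over $R$. The expected chance is $S=\sum\pi_as_a$. Put
\[
V=\sum(\pi_a-1/d)^2=\sum\pi_a^2-1/d .
\]
The Cauchy--Schwarz inequality and Lemma~\ref{lem:key} give
\[
\Bigl(\sum\pi_a^{3/2}\Bigr)^2\le S\sum\frac{\pi_a^2}{s_a}\le S\Bigl(1+\frac1d+V\Bigr).
\]
The second derivative of $x^{3/2}$ is at least $3/4$ on $(0,1]$. Expand each $\pi_a^{3/2}$ around $1/d$. The linear terms cancel, so $\sum\pi_a^{3/2}\ge d^{-1/2}+\frac38V$. Using $d+1\ge2\sqrt d$, we obtain
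\[
(d+1)\Bigl(\sum\pi_a^{3/2}\Bigr)^2\ge(d+1)\Bigl(\frac1d+\frac{3V}{4\sqrt d}\Bigr)\ge1+\frac1d+V .
\]
The last two displays imply $S\ge1/(d+1)$. Chances lie in $[0,1]$, so a sampling error of $\varepsilon$ changes their expectation by at most $\varepsilon$. \qed
\end{proof}

\begin{remark}
The assumption on the rivals' lists cannot be dropped from the second statement. Let $P=\{p,q\}$, and let the only other applicant $b$ list just $p$. For every full list of $a_1$, the unique rank-maximal matching is $\{(b,p),(a_1,q)\}$.
\end{remark}

\begin{remark}
Suppose that all lists are full and that the authority draws uniformly from the matchings of largest total score, where the score of an edge is a positive, strictly decreasing function of its rank. This includes the rank-minimizing rule of \cite{Troyan} with unit capacities. All optimal matchings again have equal size. The proofs above apply with scores in place of signatures and with edge weights $\tau^{\mathrm{score}}$, so the bound $1/(d+1)$ holds for these rules too.
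\end{remark}

\section{Examples Limiting the Strategies}\label{sec:examples}

In this section and the next, $|P|=n$ and all lists in $G$ are strict and full. The list of $a_1$ must be full but may contain ties.

\subsection{Labels}

We analyse the examples using dual solutions of the assignment problem, the prices of \cite{SS}, with vectors in place of numbers.

\begin{definition}
A \emph{labelling} is a map $y:A\cup P\to\mathbb Z^n$ such that $y(x)\succeq0$ and $y(a)+y(x)\succeq e_{rank(a,x)}$ for all $a\in A$ and $x\in P$. An edge is \emph{tight} if the latter holds with equality and \emph{slack} if it holds strictly. We write $N(x)$ for the number of perfect matchings of $G-x$ that consist of tight edges. The \emph{gain} of $x$ under a full list $L$ is $g_L(x)=e_{L(x)}-y(x)$.
\end{definition}

\begin{lemma}\label{lem:label}
Let $y$ be a labelling with $N(p)>0$, and let $L$ be a full list.
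\begin{enumerate}
\item If $s(L)>0$, then $g_L(x)\preceq g_L(p)$ for every $x$ with $N(x)>0$, and
\begin{equation}\label{eq:chance}
s(L)\le N(p)\Big/\sum_{x:\,g_L(x)=g_L(p)}N(x).
\end{equation}
\item If $g_L(x)\preceq g_L(p)$ for all $x\in P$, then (\ref{eq:chance}) holds with equality.
\item If some post $x$ has $y(x)=0$ and $N(x)>0$, then the rank-maximal matchings of $G$ are exactly the matchings of tight edges that cover $A$ and miss a post with label $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The graphs are complete, so rank-maximal matchings of $G$ and $G_L$ cover all applicants. Let $\Lambda$ be the sum of all labels. A perfect matching of $G-x$ has signature at most $\Lambda-y(x)$, with equality if and only if all its edges are tight. This proves part 3.

It also shows that a perfect matching of $G_L$ containing $(a_1,x)$ has signature at most $\Lambda+g_L(x)$, and that exactly $N(x)$ of them attain this value. Under the hypothesis of part 1 or part 2, the best signature in $G_L$ is therefore $\Lambda+g_L(p)$. No post with $N(x)>0$ can have a larger gain. A post with the same gain as $p$ is given to $a_1$ in exactly $N(x)$ rank-maximal matchings, and a post with a smaller gain in none. Parts 1 and 2 follow. \qed
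\end{proof}

Two of our instances contain \emph{dummy pairs} $(h_i,f_i)$. The applicant $h_i$ ranks the post $f_i$ first and the other posts in any strict order. Nobody else in $A$ ranks $f_i$ first. We always put $y(h_i)=2e_2$ and $y(f_i)=e_1-2e_2$. All labels that we use are $\succeq0$. So $(h_i,f_i)$ is tight, and every other edge at $h_i$ or $f_i$ is slack, because its rank is at least $2$.

\subsection{Example of the Bound $1/(d+1)$ Being Tight}

\begin{theorem}\label{thm:tight}
For all $1\le d<n$ there is an instance with $n$ posts, strict full lists and $d$ rivals, in which every full list has chance at most $1/(d+1)$.
\end{theorem}

\begin{proof}
Let $k=n-1-d$. Take $k$ dummy pairs and $d$ applicants $b_1,\dots,b_d$, each with the list
\[
p,\ f_1,\dots,f_k,\ q_1,\dots,q_d .
\]
Put $y(b_i)=e_n$, $y(p)=e_1-e_n$ and $y(q_j)=e_{k+1+j}-e_n$. Every edge between some $b_i$ and $\{p,q_1,\dots,q_d\}$ is tight. Hence $N(p)=N(q_j)=d!$. Only $q_d$ has label $0$, so by Lemma~\ref{lem:label} the rivals are $b_1,\dots,b_d$.

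Let $s(L)>0$. Then $g_L(q_j)\preceq g_L(p)\preceq e_n$, which gives $L(q_j)\ge k+1+j$. In particular $L(q_d)=n$, so $L$ is strict. Going through $j=d-1,\dots,1$, we get $L(q_j)=k+1+j$ for every $j$. Thus all of $q_1,\dots,q_d$ have gain $e_n$, and so does $p$. Now (\ref{eq:chance}) yields $s(L)\le1/(d+1)$. \qed
\end{proof}

Since the bound holds for each list, it also holds for randomized strategies.

\subsection{Example of Strategy `improve best' Being Far from Optimal}

\begin{theorem}\label{thm:bad}
For every $n\ge5$ there is an instance with $n$ posts and strict full lists, in which the largest chance of a full list is $1/2$, while the list of one of the rivals has chance $2^{-(n-2)}$.
\end{theorem}

\begin{proof}
Let $m=n-1$. The posts are $p=p_1,p_2,\dots,p_m$ and $f$. The lists are
\begin{align*}
b_i&:\quad p_1,\dots,p_i,\ f,\ p_{i+1},\dots,p_m &&(2\le i\le m),\\
h&:\quad p_1,\ f,\ p_m,\ p_2,\dots,p_{m-1}.
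\end{align*}
Put $y(b_i)=e_m$, $y(p_j)=e_j-e_m$, $y(h)=e_3$ and $y(f)=e_2-e_3$. The tight edges are $(b_i,p_j)$ for $j\le i$, together with $(h,f)$ and $(h,p_m)$. All other edges are slack; for $(h,p_1)$ this uses $m\ge4$.

To compute $N(p_j)$, note that $f$ must go to $h$. Let $b_2,\dots,b_m$ choose in this order. Then $b_i$ has two options if $i<j$ and one option otherwise. So $N(p_1)=1$ and $N(p_j)=2^{j-2}$ for $j\ge2$. If $f$ is deleted, $h$ takes $p_m$, and therefore $N(f)=2^{m-2}$.

Under the list of $b_i$, the posts $p_1,\dots,p_i$ have gain $e_m$ and all others have smaller gain. Part 2 of Lemma~\ref{lem:label} gives
\[
s_{b_i}=\frac1{1+\sum_{j=2}^i2^{j-2}}=2^{-(i-1)} .
\]
Thus copying $b_2$ has chance $1/2$, and copying $b_m$ has chance $2^{-(n-2)}$. By part 3, the matching
\[
M=\{(b_m,p_1),(h,f)\}\cup\{(b_i,p_i):2\le i<m\}
\]
is rank-maximal in $G$, so $b_m$ is a rival.

Finally, let $L$ be any full list with $s(L)>0$. Some post $x\ne p$ has $L(x)\le2$. Then $g_L(x)\succeq e_2-y(x)\succeq e_m\succeq g_L(p)$. Since $N(x)\ge1=N(p)$, part 1 shows that the two gains are equal and that $s(L)\le1/2$. \qed
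\end{proof}

The procedure in \cite{GP} obtains its matching of $G$ by deleting $a_1$ from a rank-maximal matching of the truthful instance. It can arrive at $M$: if the true list of $a_1$ is that of $b_m$, then $M\cup\{(a_1,p_m)\}$ is such a matching. Since no list has chance $1$, `min max' cannot secure $p$ here either.

\section{Hardness of Meeting the Bound with a Fixed List}\label{sec:hard}

We build an instance in which the two rivals differ only in the order of their last two posts. To reach the chance $1/3$, the manipulator has to put these two posts in the right order, and this amounts to comparing two permanents.

\subsection{Switches}

\begin{definition}
A \emph{switch} is an unranked bipartite graph with $m$ applicants and $m+1$ posts, among which are a \emph{left terminal} $q$ and a \emph{right terminal} $q'$. Its \emph{type} is $(X,Y)$, where $X$ and $Y$ are the numbers of perfect matchings after deleting $q$ and $q'$, respectively.
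\end{definition}

\begin{lemma}\label{lem:switch}
The following problem is \#P-hard under polynomial-time Turing reductions. We are given a switch in which no applicant is adjacent to both terminals, and whose type $(X,Y)$ satisfies $X,Y>0$ and $X\ne Y$. Decide whether $X<Y$.
\end{lemma}

\begin{proof}
We use three constructions.

First, take switches of types $(X_1,Y_1)$ and $(X_2,Y_2)$, and identify the right terminal of the first with the left terminal of the second. If one outer terminal is deleted, the applicants on its side must cover the shared post. The result is therefore a switch of type $(X_1X_2,Y_1Y_2)$. None of its applicants is adjacent to both terminals.

Second, for a positive integer $s$ with $\ell$ binary digits there is a switch of type $(1,s)$ with $O(\ell)$ vertices. Take the acyclic digraph on $v_0,\dots,v_{\ell+1}$ with arcs $v_i\to v_j$ for $0\le i<j\le\ell$, and with an arc $v_j\to v_{\ell+1}$ whenever $2^{j-1}$ occurs in the binary expansion of $s$. It has exactly $s$ paths from $v_0$ to $v_{\ell+1}$. Its vertices are the posts, with $q=v_0$ and $q'=v_{\ell+1}$. Each $v\ne v_0$ has an applicant adjacent to $v$ and to the in-neighbours of $v$. If $q$ is deleted, every applicant is forced to take his own vertex. If $q'$ is deleted, the perfect matchings arise from this one by shifting the applicants along a path from $v_0$ to $v_{\ell+1}$. So the type is $(1,s)$. Exchanging the terminals gives the type $(s,1)$.

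Third, let $C$ be a $k\times k$ matrix with entries $0$ and $1$ and with ones on the diagonal. Let $C'$ be $C$ without its last row and column. In the bipartite graph of $C$, let $q$ be the last column, and add a post $q'$ adjacent only to the last row. This switch has type $(\per C',\per C)$, and both numbers are positive.

Suppose that $t=\per C'$ is known. For any integer $j\ge0$, joining this switch to switches of types $(2j+1,1)$ and $(1,2t)$ gives the type $\bigl((2j+1)t,\ 2t\per C\bigr)$. The two numbers differ, and the first is smaller exactly when $\per C>j$. Binary search thus finds $\per C$ with polynomially many comparisons. Starting from the empty matrix, whose permanent is $1$, we compute the permanents of all leading principal submatrices in turn.

An arbitrary $0/1$ matrix either has permanent $0$ or can be given a diagonal of ones by permuting its columns, and a maximum matching computation tells us which. The lemma now follows from \cite{Val}. \qed
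\end{proof}

\subsection{The Reduction}

Let $F$ be a switch as in Lemma~\ref{lem:switch}, with applicants $c_1,\dots,c_m$ and posts $q,q',x_1,\dots,x_{m-1}$. Add two applicants $b,b'$, two posts $p,r$ and $m$ dummy pairs. There are now $n=2m+3$ posts and $n-1$ applicants. The lists of $b$ and $b'$ are
\begin{align*}
b&:\quad p,\ f_1,\dots,f_m,\ x_1,\dots,x_{m-1},\ r,\ q,\ q',\\
b'&:\quad p,\ f_1,\dots,f_m,\ x_1,\dots,x_{m-1},\ r,\ q',\ q .
\end{align*}
The applicant $c_i$ ranks $p$ first. For $1\le j<m$, his post of rank $j+1$ is $x_j$ if $(c_i,x_j)$ is an edge of $F$, and $f_j$ otherwise. His post of rank $m+1$ is the terminal adjacent to him in $F$ if there is one, and $f_m$ otherwise. The remaining posts follow in any strict order. We use the labels
\begin{align*}
y(b)=y(b')&=e_{n-1}, & y(p)&=e_1-e_{n-1}, & y(r)&=e_{n-2}-e_{n-1},\\
y(c_i)&=e_{m+1}, & y(x_j)&=e_{j+1}-e_{m+1}, & y(q)&=y(q')=0 .
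\end{align*}

\begin{lemma}\label{lem:counts}
These labels form a labelling with
\[
N(p)=N(r)=X+Y,\qquad N(q)=2X,\qquad N(q')=2Y .
\]
The rivals are $b$ and $b'$.
\end{lemma}

\begin{proof}
All labels are $\succeq0$, and the edges at dummy pairs have been treated already. The edges of $F$ are tight. The edge $(c_i,p)$ is slack because $m+1<n-1$. Each remaining edge of $c_i$ has rank at least $m+2$ and label sum at least $e_{m+1}$, so it is slack. An edge from $b$ or $b'$ to $x_j$ has rank $m+1+j$, while its label sum begins with a $1$ in coordinate $j+1$. It is slack too. The edges from $b$ to $p,r,q$ and from $b'$ to $p,r,q'$ are tight, and $(b,q')$ and $(b',q)$ are slack.

Delete one of $p,r,q,q'$ and consider a perfect matching of tight edges. Only the $c_i$ can cover the $x_j$, so they cover all posts of $F$ except one terminal. They leave $q$ in $X$ ways and $q'$ in $Y$ ways.

If the deleted post is $q$, they must leave $q$, and $b,b'$ share $p,r$ in two ways. So $N(q)=2X$, and likewise $N(q')=2Y$. If the deleted post is $p$ or $r$, they may leave either terminal. Exactly one of $b,b'$ can take it, and the other takes the remaining post. So $N(p)=N(r)=X+Y$. The statement about rivals follows from part 3 of Lemma~\ref{lem:label}. \qed
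\end{proof}

\begin{theorem}\label{thm:hard}
For instances with $n$ posts, strict full lists and exactly two rivals, a full list with chance at least $1/3$ always exists, but finding one is \#P-hard under polynomial-time Turing reductions. In particular, finding a full list of largest chance is \#P-hard in the same sense.
\end{theorem}

\begin{proof}
Existence is given by Theorem~\ref{thm:main}. Let $L$ be a full list with $s(L)\ge1/3$ in the instance above. By Lemmas~\ref{lem:label} and~\ref{lem:counts}, the gains of $q$, $q'$ and $r$ are at most $g_L(p)\preceq e_{n-1}$. Hence $L(q),L(q')\ge n-1$ and $L(r)\ge n-2$.

No rank is skipped, so the $n-2$ posts other than the terminals carry the ranks $1,\dots,n-2$, one each. It follows that $L(r)=n-2$ and that at least one terminal has rank $n-1$. Such a terminal has gain $e_{n-1}$, as does $r$, and therefore so does $p$. By (\ref{eq:chance}),
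\begin{align*}
L(q)=n-1\quad&\text{implies}\quad s(L)\le\frac{X+Y}{4X+2Y},\\
L(q')=n-1\quad&\text{implies}\quad s(L)\le\frac{X+Y}{2X+4Y}.
\end{align*}
The first bound is below $1/3$ if $X>Y$, and the second is below $1/3$ if $X<Y$. Consequently $X<Y$ if and only if $L(q)=n-1$. Any such list $L$ therefore solves the problem of Lemma~\ref{lem:switch}. \qed
\end{proof}

\section{Strategy `max chance'}\label{sec:max}

We return to arbitrary instances $G$ and show that the largest chance can be approximated as closely as we wish.

\subsection{Strategy}

For $x\in P$, let $\sigma_x$ be the best signature in $G-x$, and let $\nu_x$ be the number of rank-maximal matchings of $G-x$. Let $\sigma_0$ and $\nu_0$ be the same quantities for $G$. For $x\ne p$ and $2\le j\le|P|$, the \emph{cost} of placing $x$ at rank $j$ is
\[
cost(x,j)=\begin{cases}
0&\text{if }\sigma_x+e_j\prec\sigma_p+e_1,\\
\nu_x&\text{if }\sigma_x+e_j=\sigma_p+e_1,\\
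\infty&\text{if }\sigma_x+e_j\succ\sigma_p+e_1 .
\end{cases}
\]
The strategy computes all $\sigma_x$ with the algorithm of \cite{IKMMP}. It estimates each $\nu_x$ within a factor $1\pm\varepsilon/2$, with failure probability at most $1/(4|P|)$, using Lemma~\ref{lem:sample}. It then ranks $p$ first and assigns the other posts bijectively to the ranks $2,\dots,|P|$ so as to minimize the total estimated cost.

\subsection{Correctness}

\begin{theorem}\label{thm:max}
For every instance and every $0<\varepsilon<1$, the strategy `max chance' runs in time polynomial in the input size and $1/\varepsilon$. With probability at least $3/4$, it returns a full list whose chance is at least $1-\varepsilon$ times the largest chance of a full list.
\end{theorem}

\begin{proof}
The last step is an assignment problem, so the running time is polynomial.

For a full list $L$, give each post $x$ the value $\sigma_x+e_{L(x)}$. Give the option $0$, in which $a_1$ stays unmatched, the value $\sigma_0$. A rank-maximal matching of $G_L$ consists of an option of largest value and a rank-maximal matching of what remains. So if $D$ is the set of options of largest value, then $s(L)=\nu_p/\sum_{x\in D}\nu_x$ if $p\in D$, and $s(L)=0$ otherwise.

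We may assume that an optimal list $L$ has $s(L)>0$. Move $p$ to the front of $L$ and break all ties. Since $L$ skips no rank, the rank of no post other than $p$ decreases. Thus $p$ stays in $D$ and nothing enters $D$. Hence some optimal list is strict and begins with $p$.

Deleting the edge at $p$ from a matching lowers its signature by at most $e_1$, so $\sigma_0\preceq\sigma_p+e_1$. Put $\beta=\nu_0$ in the case of equality and $\beta=0$ otherwise. A strict full list that begins with $p$ and has total cost $K$ then has chance $\nu_p/(\nu_p+\beta+K)$, read as $0$ if $K=\infty$.

With probability at least $3/4$ all estimates are accurate. In that case the true cost of the returned list is at most $(1+\varepsilon/2)/(1-\varepsilon/2)\le1/(1-\varepsilon)$ times the minimum cost, and the theorem follows. \qed
\end{proof}

\end{document}
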